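# Sampling the Constraints of a General Split Feasibility Problem: A Square-Root Law and a Spectral Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We draw $n$ constraints independently from a consistent split feasibility problem with countably many convex constraints and solve the resulting finite problem. We study the mean squared distance of its solution to a fresh constraint, in the worst case over normalized data. In dimension $d$, for the solution nearest to a given point, this error has order $\sqrt d/n$ if $d\le(1-\delta)n$ and order $1$ if $d\ge(1+\delta)n$, for each fixed $\delta>0$. The sample size needed for a small error $\varepsilon$ therefore has order $d+\sqrt d/\varepsilon$, whereas viscosity solutions with arbitrary contractions need order $d/\varepsilon$. For constraints on $Ax$, with $A$ of infinite rank, both errors have order $n^{-1}\max_{j\le n}j\,s_j(A)^2$, where $s_j(A)$ are the approximation numbers. We also find the sharp dimension-free error of a standard anchored iteration stopped after $t$ steps.

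## 1. Introduction

Let $A:H\to K$ be a bounded linear operator between real Hilbert spaces. For $i\in\mathbb N$, let $C_i\subset H$ and $Q_i\subset K$ be nonempty closed convex sets. Three problems concern us.

(a) The *general split feasibility problem* (GSFP) asks for a point of
$$\Omega=\{x:\ x\in C_i,\ Ax\in Q_i\ \text{ for all } i\in\mathbb N\}.\tag{1}$$
We always assume that $\Omega\neq\emptyset$.

(b) Fix weights $\gamma_i>0$ with sum $1$, and draw indices $\xi_1,\xi_2,\dots$ independently with these probabilities. The *sampled problem* asks for a point of
$$\Omega_n=\{x:\ x\in C_{\xi_j},\ Ax\in Q_{\xi_j}\ \text{ for } 1\le j\le n\}.\tag{2}$$
Given a $\kappa$-contraction $f$ of $H$, its *viscosity solution* is the unique point
$$x_n=P_{\Omega_n}f(x_n).\tag{3}$$
When $f\equiv u$ is constant, we call $x_n=P_{\Omega_n}u$ the *nearest solution*.

(c) The *truncation problem* asks how well $x_n$ solves (1). We measure this by $\mathbb E\,p(x_n)$, where
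$$p(x)=\sum_{i=1}^\infty\gamma_i\left[\operatorname{dist}(x,C_i)^2+\operatorname{dist}(Ax,Q_i)^2\right].\tag{4}$$
To fix the scale, we call the data *normalized* if
$$\|f(z)-z\|\le1-\kappa\quad\text{for some }z\in\Omega.\tag{5}$$
For $f\equiv u$ we take $\kappa=0$, so (5) says that $\operatorname{dist}(u,\Omega)\le1$.

Split feasibility goes back to Censor and Elfving [1]. Finite families and the proximity function (4) appear in [2], and Xu [3] treated infinite-dimensional spaces. Eslamian and Latif [4] introduced the GSFP and proved that a viscosity iteration converges strongly to the fixed point of $P_\Omega f$. Each step of that iteration sums infinitely many projections. If it is run on the sampled constraints instead, it converges to (3). This leads to problem (c).

The closest general result is the scenario bound of Calafiore and Campi [5]. The solution of a sampled convex program in $d$ variables violates a fresh constraint with probability at most $d/(n+1)$, and this probability can be attained [6]. For the nearest solution it gives an error $O(d/n)$. Dimension-free bounds are known for constraints of special form [7].

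Empirical minimizers of general convex losses can fail in high dimension [8, 9, 11], and the sample size that makes all of them succeed contains a term $d/\varepsilon$ [9, 10]. Those examples use either an unfavourable minimizer or losses with no common minimizer, so they do not determine the error of (3). A single pass of random projections has error $1/n$ up to logarithms in every dimension [12], but its output need not solve (2).

In this paper we prove the following worst-case results for normalized data.

* Let $\dim H=d$ and $\|A\|\le1$, and fix $\delta>0$. The nearest solution has error of order $\sqrt d/n$ for $d\le(1-\delta)n$, and of order $1$ for $d\ge(1+\delta)n$. If all contractions are allowed, the order is $\min\{1,d/n\}$ (Theorems 7 and 10). The exact order for the nearest solution when $d/n\to1$ is left open.
* Let $C_i=H$ and fix $A$. Viscosity solutions have error of order $n^{-1}\max_{j\le n}j\,s_j(A)^2$. The same holds for nearest solutions if $A$ has infinite rank (Theorem 9).
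* For $\|A\|\le1$ and one standard choice of parameters, the iteration of [4], run for $t$ steps on (2), has dimension-free error of order $1/t+\min\{1,t/n^2\}$ (Theorem 11).

Upper bounds of the last form are known for gradient methods [13, 14]. Zhang, Teng and Zhang [15] conjectured that the term growing with $t$ can be removed for smooth convex losses with a common minimizer. Our example shows that it cannot, even for quadratic losses.

The main new step is Theorem 6, which bounds the probability that a sequence of random convex sets loses its last common point at a prescribed time. It rests on Wegner's collapsibility theorem [16]; face numbers of nerves were studied in depth by Kalai [17]. The increment inequality in (14) is the one behind the no-dimension Helly theorem [18]. Our lower bounds use Feldman's almost orthogonal vectors [9]. They also store the sample in auxiliary coordinates, an idea used in other forms in [11, 20].

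## 2. Preliminaries

We write $a\lesssim b$ if $a\le cb$ with an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. Finite families are included in (1) by repeating a constraint and splitting its weight.

The metric projection onto a nonempty closed convex set $D$ satisfies
$$\|P_Dx-y\|^2\le\|x-y\|^2-\|x-P_Dx\|^2,\qquad y\in D,\tag{6}$$
and both $P_D$ and $I-P_D$ are firmly nonexpansive. Under (5) we have $\|x_n-z\|\le\|f(x_n)-z\|\le\kappa\|x_n-z\|+1-\kappa$. Hence
$$\|x_n-z\|\le1.\tag{7}$$

Replacing $A$ by $x\mapsto(x,Ax)$, $Q_i$ by $C_i\times Q_i$, and $C_i$ by $H$ changes neither $\Omega_n$ nor $p$. We call this the *product reduction*.

For fixed $A$, let $\mathcal V_n(A)$ be the supremum of $\mathbb E\,p(x_n)$ over all normalized problems with $C_i=H$. The supremum runs over all sets $Q_i$, all weights and all contractions, with any $\kappa<1$. Let $\mathcal N_n(A)$ be the same supremum restricted to constant $f$.

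The approximation numbers of $A$ are $s_j(A)=\inf\{\|A-B\|:\operatorname{rank}B<j\}$. In Hilbert spaces, $s_j(A)$ is also the supremum of $\inf_{x\in E,\|x\|=1}\|Ax\|$ over $j$-dimensional subspaces $E$ of $(\ker A)^\perp$, and is $0$ if there are none [21]. Put
$$\Theta_n(A)=\max_{1\le j\le n}j\,s_j(A)^2.\tag{8}$$

**Lemma 1** (see [16]). *Let $G_1,\dots,G_M$ be convex subsets of $\mathbb R^d$. The family of index sets $J\subset\{1,\dots,M\}$ with $\bigcap_{j\in J}G_j\ne\emptyset$ is a disjoint union of intervals $\{J:\sigma\subset J\subset\tau\}$ with $|\sigma|\le d$.*

These intervals are the families removed by the successive elementary $d$-collapses of the nerve.

**Lemma 2** (see [22]). *Let $T:H\to H$ be nonexpansive and let $Tz=z$. If $y_0=u$ and $y_{t+1}=\frac1{t+2}u+\frac{t+1}{t+2}Ty_t$, then $\|y_t-Ty_t\|\le2\|u-z\|/(t+1)$.*

**Lemma 3** (Kirszbraun–Valentine [23]). *A $\kappa$-Lipschitz map from a subset of $H$ into $H$ extends to a $\kappa$-Lipschitz map on $H$.*

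**Lemma 4.** *For every $k\ge1$ there are $2^{k+2}$ unit vectors in $\mathbb R^{28k}$ whose pairwise inner products are at most $1/2$.*

*Proof.* Take independent normalized random sign vectors. By Hoeffding's inequality, a given pair fails with probability at most $e^{-3.5k}$. There are fewer than $2^{5k}<e^{3.5k}$ pairs. ∎

The next lemma is a form of Talagrand's ellipsoid theorem [19]. We include a proof.

**Lemma 5.** *Let $B=\lfloor\log_2n\rfloor$. There are finite sets $Y_0,\dots,Y_B\subset K$ with $\log|Y_b|\le c_12^b$, where $c_1$ is absolute, such that*
$$\sum_{b=0}^B2^b\operatorname{dist}(Ax,Y_b)^2\lesssim\Theta_n(A)\qquad\text{whenever }\|x\|\le1.\tag{9}$$

*Proof.* We may assume $\Theta=\Theta_n(A)>0$. For $0\le b\le B$, choose a closed subspace $F_b$ of codimension less than $2^b$ with $\|A|_{F_b}\|^2\le2\Theta\,2^{-b}$. Let $F_b'=F_0\cap\dots\cap F_b$. Put $H_a=F'_a\ominus F'_{a+1}$ for $a<B$, and $H_B=F'_B$. Then $H=\bigoplus_aH_a$, and $\dim H_a<2^{a+1}$ for $a<B$.

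For $a<b\le B$ and each radius $\rho\in\{1,\frac12,\dots,2^{-a}\}$, choose a $2^{a-b}\rho$-net of the ball of radius $\rho$ in $H_a$, with at most $(3\cdot2^{b-a})^{2^{a+1}}$ points. Let $N_{a,b}$ be the union of these $a+1$ nets. Set $Y_b=A\left(\sum_{a<b}N_{a,b}\right)$, with $Y_0=\{0\}$. Then
$$\log|Y_b|\le\sum_{a<b}\left[\log(a+1)+2^{a+1}(b-a+2)\right]\lesssim2^b.$$

Let $\|x\|\le1$, and let $x^a$ be its component in $H_a$. Let $\rho_a$ be the least of the radii $1,\frac12,\dots,2^{-a}$ that is at least $\|x^a\|$. Then $\rho_a\le2\|x^a\|+2^{-a}$, so $\sum_a\rho_a^2\lesssim1$. Approximating $x^a$ from its net for $a<b$, and by $0$ for $a\ge b$, gives
$$2^{b/2}\operatorname{dist}(Ax,Y_b)\le\sqrt{2\Theta}\,\sum_{a=0}^B2^{-|a-b|/2}\rho_a.$$
Young's convolution inequality now gives (9). ∎

## 3. Main Results

We begin with a statement about random convex sets.

**Theorem 6.** *Let $d\ge1$, let $G_i\subset\mathbb R^d$, $i\in\mathbb N$, be convex, and put $\phi(m)=\mathbb P(G_{\xi_1}\cap\dots\cap G_{\xi_m}\ne\emptyset)$. Then the sequence $\phi(m)/\binom md$, $m\ge d$, is log-convex. Moreover, for $n\ge d$,*
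$$\phi(n)-\phi(n+1)\le4\sqrt{\frac d{(n+1)(n+1-d)}}.\tag{10}$$

*Proof.* First, we prove log-convexity. Apply Lemma 1 to $G_{\xi_1},\dots,G_{\xi_M}$. For an interval of the partition, write $k=|\sigma|$ and $L=|\tau|-k$. For fixed $m\ge d$, the number of its members of size $m$ is
$$\binom L{m-k}=\frac{L^{m-k}}{(m-k)!}+O(M^{m-k-1}),$$
where $0^0=1$ and the implied constant depends only on $m$. Distinct intervals have distinct sets $\sigma$, so at most $M^k$ intervals have a given $k$. The expected total number of members of size $m$ is $\binom Mm\phi(m)$. Dividing by $M^m$, we obtain
$$\frac{(m-d)!}{m!}\,\phi(m)=\lim_{M\to\infty}\mathbb E\sum_{\text{intervals}}M^{-k}\left(\frac LM\right)^{m-k}\prod_{i=k}^{d-1}\frac1{m-i}.\tag{11}$$
Each summand, viewed as a sequence $a_m$, is nonnegative and satisfies $a_m^2\le a_{m-1}a_{m+1}$ for $m>d$. By the Cauchy–Schwarz inequality this property passes to sums and expectations, and it also passes to limits. This proves the first assertion.

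Next, we prove (10). We may assume $\phi(1)>0$. Then every $\phi(m)$ is positive, because one index can be drawn repeatedly. Put
$$N=n+1,\qquad h=\left\lfloor\tfrac12\sqrt{N(N-d)/d}\right\rfloor.$$
Clearly $h\le N/2$. Since $N\le2d(N-d)$, we also have $h<N-d$, that is, $n-h\ge d$. For $1\le j\le h$, log-convexity gives
$$\frac{\phi(n-j)}{\phi(N-j)}\ge\frac{\phi(n)}{\phi(N)}\cdot\frac{N(N-j-d)}{(N-d)(N-j)}=\frac{\phi(n)}{\phi(N)}\left(1-\frac{jd}{(N-d)(N-j)}\right).\tag{12}$$
The product of the last factors over $j$ is at least $1-\frac{dh(h+1)}{N(N-d)}\ge\frac12$.

Write $\Delta=\phi(n)-\phi(N)$. Multiplying the inequalities (12), we get
$$2\ge2\phi(n-h)\ge\phi(n)\left(1+\frac{\Delta}{\phi(N)}\right)^h\ge\phi(n)+h\Delta\ge(h+1)\Delta.$$
Since $h+1>\frac12\sqrt{N(N-d)/d}$, this gives (10). ∎

The square-root law follows by applying Theorem 6 at every level of the distance to $u$.

**Theorem 7.** *Let $\operatorname{dist}(u,\Omega)\le1$, $x_n=P_{\Omega_n}u$ and $1\le d\le n$. If all the $C_i$ equal one set $C$ and $\operatorname{rank}A\le d$, then*
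$$\mathbb E\,p(x_n)\le4\|A\|^2\sqrt{\frac d{(n+1)(n+1-d)}}.\tag{13}$$
*If instead $\dim H\le d$ and the $C_i$ are arbitrary, then (13) holds with $1+\|A\|^2$ in place of $\|A\|^2$.*

*Proof.* The second assertion follows from the first by the product reduction. For the first, let $J_m=\|x_m-u\|^2\in[0,1]$. We have $x_n\in C$, $Ax_{n+1}\in Q_{\xi_{n+1}}$ and $x_{n+1}\in\Omega_n$. By independence and (6),
$$\mathbb E\,p(x_n)=\mathbb E\operatorname{dist}(Ax_n,Q_{\xi_{n+1}})^2\le\|A\|^2\,\mathbb E\|x_{n+1}-x_n\|^2\le\|A\|^2\,\mathbb E(J_{n+1}-J_n).\tag{14}$$

For $\rho\in[0,1]$, consider the convex sets
$$G_i^\rho=Q_i\cap A\left(\{x\in C:\|x-u\|^2\le\rho\}\right).$$
They lie in the range of $A$, which has dimension at most $d$. We have $J_m\le\rho$ exactly when $G^\rho_{\xi_1},\dots,G^\rho_{\xi_m}$ have a common point. Writing $\phi_\rho(m)$ for the probability of this event, we obtain
$$\mathbb E(J_{n+1}-J_n)=\int_0^1\left[\phi_\rho(n)-\phi_\rho(n+1)\right]d\rho.$$
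Now apply (10). ∎

We turn to lower bounds. For $1\le m\le n$, let $b(n,m)$ be the probability that a binomial variable with parameters $n$ and $m/n$ equals $m$. Then $b(n,n)=1$, and Stirling's formula gives $b(n,m)\gtrsim m^{-1/2}$.

**Lemma 8.** *Let $1\le k\le m\le n$ and $s=s_{29k}(A)$.*

(i) *$\mathcal N_n(A)\gtrsim\|A\|^2/n$.*

(ii) *If $\operatorname{rank}A\ge m+33k$, then $\mathcal N_n(A)\gtrsim b(n,m)\,ks^2/n$.*

(iii) *If $\operatorname{rank}A\ge33k$, then $\mathcal V_n(A)\gtrsim ks^2/n$.*

*Proof.* For (i), choose a unit vector $u$ with $\|Au\|\ge\|A\|/2$. Let $Q_1=\{0\}$ have weight $1/(2n)$, and let all other $Q_i$ equal $K$. With probability at least $1/2$, index $1$ is not drawn. In that case $x_n=u$ and $p(x_n)\ge\|A\|^2/(8n)$.

*The common construction for (ii) and (iii).* We call the indices *letters*. The *marked* letters are finitely many distinct real numbers in $(1,1+\frac1{8m})$, with equal weights of total $k/(4n)$.

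Let $v_1,\dots,v_L$, where $L=2^{k+2}$, be the vectors of Lemma 4. Give each marked letter $\xi$ a label $V_\xi\subset\{1,\dots,L\}$, using all subsets equally often. The labels of independent marked draws are then independent uniform subsets. Hence at most $k$ such labels fail to share an element with probability at most $(1-2^{-k})^L\le e^{-4}$.

For a set $U$ of at most $k$ marked letters, define the polynomial
$$\psi_U(X)=\prod_{\xi\in U}(X-\xi)^2.$$
Call $U$ *good* if its labels share an element; the empty set is good. In that case choose a common element $a(U)$ and put $v_U=v_{a(U)}$. Otherwise put $v_U=0$.

Choose $E\subset(\ker A)^\perp$ of dimension $28k+1$ such that $\|Ax\|\ge\frac s2\|x\|$ on $E$. Identify $E$ isometrically with $\mathbb R\times\mathbb R^{28k}$. Let $E'\subset(\ker A)^\perp$ be orthogonal to $E$, of dimension $m+2k+2$ in (ii) and $2k+1$ in (iii). The rank assumptions allow this.

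In each case we shall specify finitely many points $(1,v_U,*)\in E\oplus E'$. Each point belongs to a set of letters whose marked part is $U$. The entry $*$ consists of polynomials. We identify the relevant space of polynomials linearly with $E'$, on so small a scale that all these entries have norm at most $\eta=s/(1000\|A\|)$.

Let $D_\xi$ be the convex hull of $0$ and the points whose letter set contains $\xi$. Let $D$ be the convex hull of $0$ and all the points. Any unused weight goes to a *blank* letter, whose set is $D$. Finally, put $Q_\xi=A(D_\xi)$. Then
$$0\in\Omega,\qquad\Omega_n=\bigcap_{j\le n}D_{\xi_j}+\ker A.$$

For good $U$, define $\ell_U(\theta,y,*)=\langle v_U,y\rangle-\theta/2$. This functional has norm $\sqrt5/2$ and depends only on the component in $E$. If $\xi$ is marked and $a(U)\notin V_\xi$, then $\ell_U\le0$ on $D_\xi$ by Lemma 4. Such letters have total weight $k/(8n)$.

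Suppose that $x\in D$ and $\ell_U(x)\ge1/16$. For each such $\xi$ and every $y\in D_\xi$, the component of $x-y$ in $E$ has norm at least $1/18$. Thus $\|Ax-Ay\|\ge s/36-2\eta\|A\|\ge s/40$. We have shown that
$$x\in D,\quad\ell_U(x)\ge\tfrac1{16}\quad\Longrightarrow\quad p(x)\ge\frac k{8n}\left(\frac s{40}\right)^2.\tag{15}$$

*Proof of (ii).* Add finitely many *plain* letters. These are distinct real numbers in $(0,\frac1{8m})$, with equal weights of total $m/n-k/(4n)$. For every set $S$ of $m$ nonblank letters whose marked part $U$ has at most $k$ elements, take the point
$$w_S=(1,v_U,\pi_S,\psi_U),\qquad\pi_S(X)=\prod_{\xi\in S}(X-\xi).$$
Let $u=(1,0,0,0)$, so that $\operatorname{dist}(u,\Omega)\le1$.

With probability $b(n,m)$, exactly $m$ draws are nonblank. Condition on this event. The number of marked draws has mean $k/4$, so it exceeds $k$ with probability at most $1/4$. If there are sufficiently many marked and plain letters, some nonblank letter is repeated with probability at most $1/8$. Therefore, with conditional probability at least $1/2$, the nonblank draws form an $m$-element set $S$ whose marked part $U$ has at most $k$ elements and is good. It suffices to show that then $\ell_U(x_n)\ge1/16$.

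Since $u\perp\ker A$, the point $x_n$ lies in $\bigcap_{\xi\in S}D_\xi$. Write
$$x_n=\sum_{S'}\mu_{S'}w_{S'},\qquad\mu_{S'}\ge0,\qquad\theta=\sum_{S'}\mu_{S'}\le1,$$
and let $U'$ denote the marked part of $S'$. The point $w_S/2$ belongs to $\Omega_n$. Hence
$$(1-\theta)^2\le\|u-x_n\|^2\le\|u-w_S/2\|^2\le\tfrac9{16},$$
and so $\theta\ge1/4$.

The polynomial $\sum\mu_{S'}\pi_{S'}$ has degree $m$ and leading coefficient $\theta$. It vanishes at every $\xi\in S$, because $x_n\in D_\xi$. It therefore equals $\theta\pi_S$. Comparing the coefficients of $X^{m-1}$ gives
$$\sum_{S'}\mu_{S'}|U'|\le\sum_{S'}\mu_{S'}\sum_{\xi\in S'}\xi=\theta\sum_{\xi\in S}\xi\le\theta\left(|U|+\tfrac18\right).\tag{16}$$

Likewise, $\sum\mu_{S'}\psi_{U'}$ vanishes on $U$. All its terms are nonnegative, so $U'\supset U$ whenever $\mu_{S'}>0$. By (16), the terms with $U'\neq U$ have total weight at most $\theta/8$.

Now $\ell_U(w_{S'})=1/2$ if $U'=U$, and $\ell_U(w_{S'})\ge-3/2$ in every case. Hence $\ell_U(x_n)\ge\theta/4\ge1/16$, and (15) proves (ii).

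*Proof of (iii).* Use only marked letters and the blank letter, with the points $w_U=(1,v_U,\psi_U)$ for $|U|\le k$. Put $z_U=w_U/4$. Let $g_\xi\in E'$ represent evaluation of the polynomial entry at $\xi$. On the finite set consisting of $0$ and the points $z_U$, define
$$F(0)=-(1,0,0),\qquad F(z_U)=-\Lambda\sum_{\xi\in U}g_\xi,$$
where $\Lambda>0$. For $U\ne U'$,
$$\langle F(z_U)-F(z_{U'}),z_U-z_{U'}\rangle=\frac\Lambda4\left(\sum_{\xi\in U}\psi_{U'}(\xi)+\sum_{\xi\in U'}\psi_U(\xi)\right)>0.$$
Also, $\langle F(z_U)-F(0),z_U\rangle=\frac14\ge\frac32\|z_U\|^2$. Thus, for large $\Lambda$, the map $F$ is $\frac32$-strongly monotone on this finite set.

Let $L_F$ be its Lipschitz constant, and choose $\lambda\in(0,1)$ so small that $1-3\lambda+L_F^2\lambda^2\le(1-\lambda)^2$. Then $f=I-\lambda F$ is a $(1-\lambda)$-contraction on the finite set. Extend it to $H$ by Lemma 3. Since $\|f(0)\|=\lambda$, condition (5) holds with $z=0$.

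With probability at least $1-\frac14-e^{-4}>\frac12$, the marked letters drawn form a good set $U$ with $|U|\le k$. Then $z_U\in\Omega_n$, and $F(z_U)$ is orthogonal to every point of $\Omega_n$. Consequently $P_{\Omega_n}f(z_U)=z_U$, that is, $x_n=z_U$. Since $\ell_U(z_U)=1/8$, (15) proves (iii). ∎

We can now prove the spectral law.

**Theorem 9.** *For every bounded linear operator $A$ and every $n\ge1$,*
$$\mathcal V_n(A)\asymp\frac1n\max_{1\le j\le n}j\,s_j(A)^2.\tag{17}$$
*If $A$ has infinite rank, the same formula holds for $\mathcal N_n(A)$. In both statements, the error tends to zero if and only if $A$ is compact, and it is $O(1/n)$ if and only if $s_j(A)=O(j^{-1/2})$.*

*Proof.* First, we prove the upper bound. Write $\Theta=\Theta_n(A)$, and let $\gamma$ denote the law of $\xi_1$. For $y\in K$, put
$$W(y)=\gamma\left\{i:\operatorname{dist}(y,Q_i)>\max_{j\le n}\operatorname{dist}(y,Q_{\xi_j})\right\}.$$
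For $0<v<1$, the indices $i'$ satisfying $\gamma\{i:\operatorname{dist}(y,Q_i)>\operatorname{dist}(y,Q_{i'})\}\le v$ have total weight at least $v$. If one of them is drawn, then $W(y)\le v$. Hence $\mathbb P(W(y)>v)\le e^{-nv}$ for every $v>0$.

Take $z$ from (5) and the sets $Y_b$ from Lemma 5, and put
$$Z=\max_{0\le b\le B}\ \max_{y\in Az+Y_b}2^{-b}\,n\,W(y).$$
A union bound gives $\mathbb P(Z>c_1+\tau)\le\sum_be^{-\tau2^b}\le2e^{-\tau}$ for $\tau\ge1$. Therefore $\mathbb EZ\lesssim1$.

Let $y_b$ be a point of $Az+Y_b$ nearest to $Ax_n$. Put $\varepsilon_b=\|Ax_n-y_b\|$ and $\Delta_i=\operatorname{dist}(Ax_n,Q_i)$. Every sampled set contains $Ax_n$, so it is within distance $\varepsilon_b$ of $y_b$. It follows that
$$\gamma\{i:\Delta_i>2\varepsilon_b\}\le W(y_b)\le2^bZ/n.$$

Set $\varepsilon_{-1}=\sqrt\Theta/2$. By (7), $\Delta_i\le\|A\|\le2\varepsilon_{-1}$. By considering the least $b\ge0$ with $\Delta_i>2\varepsilon_b$, if there is one, we see that
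$$\Delta_i^2\le4\varepsilon_B^2+4\sum_{b=0}^B\varepsilon_{b-1}^2\,\mathbf 1\{\Delta_i>2\varepsilon_b\}.$$
Summing against $\gamma_i$ and using (7), (9) and $2^B>n/2$, we obtain
$$p(x_n)\le4\varepsilon_B^2+\frac{4Z}n\sum_{b=0}^B2^b\varepsilon_{b-1}^2\lesssim\frac{(1+Z)\Theta}n.$$
Thus $\mathcal N_n(A)\le\mathcal V_n(A)\lesssim\Theta/n$.

Next, we prove the lower bounds. We may assume $A\neq0$. Choose $j\le n$ attaining the maximum in (8); then $\operatorname{rank}A\ge j$. If $j<33$, use Lemma 8(i). Otherwise take $k=\lfloor j/33\rfloor$, so that $s_{29k}(A)\ge s_j(A)$. Lemma 8(iii) gives $\mathcal V_n(A)\gtrsim\Theta/n$. If the rank is infinite, Lemma 8(ii) with $m=n$ gives $\mathcal N_n(A)\gtrsim\Theta/n$.

Finally, $\Theta_n(A)/n\to0$ exactly when $s_j(A)\to0$, which is equivalent to compactness. The criterion for the rate $1/n$ is immediate from (8). ∎

For finite-dimensional spaces, let $\mathcal V(n,d)$ be the supremum of $\mathbb E\,p(x_n)$ over all normalized GSFPs with $\dim H=d$ and $\|A\|\le1$. Here the $C_i$ are arbitrary. Let $\mathcal N(n,d)$ be the same supremum for constant $f$.

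**Theorem 10.** *For all $n,d\ge1$,*
$$\mathcal V(n,d)\asymp\min\left\{1,\frac dn\right\},\qquad\mathcal N(n,d)\gtrsim\min\left\{1,\frac{\sqrt d+(d-n)_+}n\right\}.\tag{18}$$
*For fixed $\delta\in(0,1)$, and up to factors depending only on $\delta$, the quantity $\mathcal N(n,d)$ equals $\sqrt d/n$ if $d\le(1-\delta)n$, and equals $1$ if $d\ge(1+\delta)n$.*

*Moreover, there is an absolute $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the least $n_0$ with $\mathcal N(n,d)\le\varepsilon$ for all $n\ge n_0$ satisfies*
$$n_0\asymp d+\frac{\sqrt d}\varepsilon.\tag{19}$$
*The corresponding number for $\mathcal V$ has order $d/\varepsilon$.*

*Proof.* The upper bound for $\mathcal V$ follows from Theorem 9 and the product reduction. The lower bound follows from Theorem 9 with $A$ the identity of $\mathbb R^d$.

For $\mathcal N$, apply Lemma 8 to the same identity operator.

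* If $66\le d\le2n$, take $m=\lfloor d/2\rfloor$ and $k=\lfloor d/66\rfloor$ in (ii). This gives $\mathcal N(n,d)\gtrsim\sqrt d/n$. For $d<66$, the same bound follows from (i).
* If $d\ge n+33$, take $m=n$ and $k=\min\{n,\lfloor(d-n)/33\rfloor\}$ in (ii). This gives $\mathcal N(n,d)\gtrsim\min\{1,(d-n)_+/n\}$. For $d<n+33$, the same bound follows from (i).

When $d>2n$, the second bound is already a constant. This proves (18). The two regimes now follow from Theorem 7 and from the bound $p(x_n)\le2$ given by (7).

For $n\ge2d$, Theorem 7 gives $\mathcal N(n,d)\le12\sqrt d/n$, which is the upper bound in (19). Conversely, let $c$ be the constant in the second inequality of (18), and suppose that $\mathcal N(n,d)\le\varepsilon\le c/2$. Then
$$\sqrt d+(d-n)_+\le\varepsilon n/c\le n/2.$$
Hence $n\ge c\sqrt d/\varepsilon$ and $n\ge2d/3$. The assertion for $\mathcal V$ follows directly from (18). ∎

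In infinite dimension the exact solution of the sampled problem thus has no uniform guarantee. Our last result shows that stopping the iteration after about $n$ steps restores one, and determines the cost of running longer.

Assume $\|A\|\le1$, and put
$$T_i=P_{C_i}\left(I-A^*(I-P_{Q_i})A\right),\qquad T=\frac12I+\frac1{2n}\sum_{j=1}^nT_{\xi_j},$$
$$y_0=u,\qquad y_{t+1}=\frac1{t+2}\,u+\frac{t+1}{t+2}\,Ty_t.\tag{20}$$
This is the algorithm of [4, Theorem 7] with an admissible choice of parameters.

**Theorem 11.** *Let $\|A\|\le1$ and $\operatorname{dist}(u,\Omega)\le1$. For all $n,t\ge1$, the iterates (20) satisfy*
$$\mathbb E\,p(y_t)\lesssim\frac1t+\min\left\{1,\frac t{n^2}\right\}.\tag{21}$$
*Conversely, for each $n$ and $t$ there is such a problem for which the reverse inequality holds, both for $y_t$ and for the unanchored iterate $T^tu$. In this problem $Q_i=K$, and the $C_i$ are linear subspaces of a Euclidean space whose dimension depends on $n$ and $t$.*

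*Proof.* The upper bound is a stability argument of the kind used in [13, 14]. Fix $z\in\Omega$ with $\|u-z\|\le1$, and put
$$r_i(x)=\left(\operatorname{dist}(x,C_i)^2+\operatorname{dist}(Ax,Q_i)^2\right)^{1/2}.$$
This function is $\sqrt2$-Lipschitz.

Let $R_i=I-A^*(I-P_{Q_i})A$. Firm nonexpansiveness of $I-P_{Q_i}$ shows that $R_i$ is nonexpansive and that
$$\|R_ix-z\|^2\le\|x-z\|^2-\operatorname{dist}(Ax,Q_i)^2.$$
Also $\|R_ix-x\|\le\operatorname{dist}(Ax,Q_i)$, and so $r_i(x)^2\le2\operatorname{dist}(R_ix,C_i)^2+3\operatorname{dist}(Ax,Q_i)^2$. Together with (6), these facts give
$$\|T_ix-x\|\le\sqrt2\,r_i(x),\qquad\|T_ix-z\|^2\le\|x-z\|^2-\tfrac13r_i(x)^2.$$
In particular $\|y_s-z\|\le1$ and $p(y_s)\le2$ for every $s$. By convexity and Lemma 2,
$$\frac1n\sum_{j=1}^nr_{\xi_j}(y_s)^2\le6\left(\|y_s-z\|^2-\|Ty_s-z\|^2\right)\le\frac{24}{s+1}.\tag{22}$$

Let $y'_s$ be the iterates obtained when $\xi_1$ is replaced by an independent copy $\xi'$. The map $T-\frac1{2n}(T_{\xi_1}-I)$ is nonexpansive and does not depend on $\xi_1$. Hence
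$$\|y_{s+1}-y'_{s+1}\|\le\|y_s-y'_s\|+\frac{\sqrt2}{2n}\left(r_{\xi_1}(y_s)+r_{\xi'}(y'_s)\right).$$
By symmetry and (22), each of the last two residuals has mean square at most $24/(s+1)$. Minkowski's inequality gives $\mathbb E\|y_t-y'_t\|^2\lesssim t/n^2$. Therefore
$$\mathbb E\,p(y_t)=\mathbb E\,r_{\xi'}(y_t)^2\le2\,\mathbb E\,r_{\xi'}(y_t')^2+4\,\mathbb E\|y_t-y_t'\|^2\lesssim\frac1t+\frac t{n^2}.$$
Together with $p(y_t)\le2$, this proves (21).

For the converse, put $k=\lfloor\min\{n/2,\ t/(2000n)\}\rfloor$. We distinguish two cases.

*Case 1: $k\le1$.* Then $n\le3$ or $t<4000n$, so the right side of (21) is $\lesssim1/\min\{n,t\}$. Take $H=\mathbb R$ and $u=1$. Let $C_1=\{0\}$ have weight $q=1/(2\min\{n,t\})$, and let all other $C_i$ equal $\mathbb R$.

If $\hat q$ is the sample frequency of index $1$, then $y_t\ge T^tu=(1-\hat q/2)^t$. For $n\le t$, we have $\hat q=0$ with probability at least $1/2$. For $t<n$, we have $\mathbb E\,T^tu\ge1-tq/2=3/4$. In either case both iterates have expected error at least $q/2$.

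*Case 2: $k\ge2$.* Use $M=2n^2$ equally weighted indices. Let $H$ have an orthonormal basis $e_U$ indexed by the sets $U\subset\{1,\dots,M\}$ with $|U|\le k$, and take $u=e_\emptyset$. Put
$$\sigma=\sum_{l=1}^kl^{-1/2}\le2\sqrt k,\qquad w_0=\frac12,\qquad w_l=\frac1{2\sigma\sqrt l}\quad(1\le l\le k),\qquad a_l=\left(w_l\Big/\binom nl\right)^{1/2}.$$
Then $\sum_lw_l=1$. For $l<k$, the ratios
$$\theta_l=\frac{a_{l+1}^2}{a_l^2}=\frac{w_{l+1}}{w_l}\cdot\frac{l+1}{n-l}$$
satisfy $l/n\le\theta_l\le2k/n\le1$. Define
$$C_i=\left\{x:\ \frac{x_{U\cup\{i\}}}{a_{|U|+1}}=\frac{x_U}{a_{|U|}}\ \text{ whenever }i\notin U,\ |U|<k\right\}.$$
For fixed $i$, these equations involve disjoint pairs of coordinates.

With probability at least $1/2$, the sample is a set $S$ of $n$ distinct indices. Assume this from now on. Let $L_S$ consist of the vectors with $x_U=a_{|U|}h_{|U|}$ for $U\subset S$ and $x_U=0$ otherwise, where $h\in\mathbb R^{k+1}$. On this space $\|x\|^2=\sum_lw_lh_l^2$.

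The self-adjoint operator $T=I-\frac1{2n}\sum_{i\in S}(I-P_{C_i})$ preserves the vectors supported on subsets of $S$, and it commutes with permutations of $S$. Hence it preserves $L_S$, which contains $u$. Summing over the coordinate pairs, we find for $x\in L_S$ that
$$2n\langle x-Tx,x\rangle=\sum_{l<k}\frac{(l+1)w_{l+1}}{1+\theta_l}(h_{l+1}-h_l)^2,\tag{23}$$
$$\operatorname{dist}(x,C_i)^2=\sum_{l<k}\frac{\theta_l}{1+\theta_l}\,w_lh_l^2\le\frac{2k}n\|x\|^2\qquad(i\notin S).\tag{24}$$

Let $\bar x\in L_S$ correspond to $h\equiv1/\sqrt2$. Then $T\bar x=\bar x$ and $u-\bar x\perp\bar x$. Suppose that $x\in L_S$ is orthogonal to $\bar x$, that is, $\sum_lw_lh_l=0$. Since $\sum_{l=1}^k2/(lw_l)=4\sigma^2\le16k$, the Cauchy–Schwarz inequality and (23) give
$$\|x\|^2\le\max_l(h_l-h_0)^2\le32nk\,\langle x-Tx,x\rangle.$$
Thus $\|x\|\le32nk\|x-Tx\|$.

Let $y$ be either $y_t$ or $T^tu$. Then $y-\bar x$ lies in $L_S$ and is orthogonal to $\bar x$. Also $\|y-Ty\|\le2/t$, by Lemma 2 in the first case and because $0\le T\le I$ in the second. Consequently
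$$\|y-\bar x\|\le64nk/t\le0.032.$$

For $i\notin S$, (24) gives
$$\operatorname{dist}(\bar x,C_i)^2\ge\frac1{8\sigma n}\sum_{l=1}^{k-1}\sqrt l\ge\frac k{68n}.$$
Applying (24) to $y-\bar x$ as well, we conclude that
$$\operatorname{dist}(y,C_i)\ge\left(68^{-1/2}-0.032\sqrt2\right)\sqrt{\frac kn}\ge\frac1{14}\sqrt{\frac kn}.$$
The indices outside $S$ have total weight at least $1/2$. Hence $\mathbb E\,p(y)\gtrsim k/n\gtrsim\min\{1,t/n^2\}$. This quantity dominates $1/t$, since $t\ge n$ in the present case. ∎

**Remark 12.** In the examples of Theorem 11, $T^tu$ is gradient descent with step $1/2$ on the empirical mean of the losses $\frac12\operatorname{dist}(\cdot,C_i)^2$. These are $1$-smooth convex quadratics with a common zero, which gives the counterexample mentioned in the Introduction.

All our extremal problems depend on $n$. For the nearest solution of one fixed normalized problem, (14) and the product reduction give $\sum_n\mathbb E\,p(x_n)\le1+\|A\|^2$.

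Two questions remain open here. One is the exact order of $\mathcal N(n,d)$ when $d/n\to1$. The other is the order of $\mathcal V(n,d)$ when $\kappa$ is bounded away from $1$, since the contraction constant in Lemma 8(iii) may be close to $1$.
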